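# Near Instance-Optimal Identification of Optimal Arms and Binding Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Optimal Arms identification with Knapsacks (OAK), a learner samples the columns of an unknown linear program whose own constraints limit the sampling. We study the identification of the optimal basis, that is, the optimal arms together with the binding knapsacks. The program is non-degenerate and has $m$ arms, $d$ resources, and per-round budgets of at least $b$. We define an explicit complexity measure $H$. For every such program there is a Gaussian noise law under which any $\delta$-correct algorithm needs horizon $\Omega(H\log(1/\delta))$. We give a polynomial-time algorithm with expected horizon $O(H\log(1/\delta))+\tilde O(\kappa^2(H+m/b^3))$, and a parameter-free version that respects hard knapsacks. Here $\kappa=1$ in the model of arbitrarily correlated bounded observations, and $\kappa\le 1+1/b$ in the model of independent noise coordinates. For constant $b$, the bounds match up to logarithms on every program and at every confidence level. For independent Gaussian noise and small budgets, we prove a strict hierarchy in the number of adaptive rounds. It shows that algorithms with polylogarithmically many rounds cannot avoid a polynomial dependence on $\kappa$.

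## 1. Introduction

Best arm identification (BAI) is well understood because one explicit quantity, the sum of the inverse squared gaps, describes each instance. No algorithm can certify the best arm with much less, and simple algorithms need only logarithmic factors more (Audibert et al., 2010; Karnin et al., 2013; Kaufmann et al., 2016).

Bandits with knapsacks (BwK) attach a random resource consumption to each pull (Badanidiyuru et al., 2013). The best arm is then replaced by the solution of a linear program. Li et al. (2023) introduced the OAK problem of finding the arms in this solution before the resources run out. They sought the analogue of the BAI theory: a complexity measure, a lower bound, and a matching parameter-free algorithm. Their measure is built from the gaps between vertex values. Tang et al. (2024) found errors in the analysis, and Example 5.4 below shows that this measure cannot give the claimed bound.

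The other guarantees we know leave the question open. Li et al. (2021) identify the basis by uniform sampling, so every arm pays for the smallest gap. The error bound of Tang et al. (2024) has a prefactor of order $m^{d+2}$ and loses a factor $d$ in the exponent. The optimal algorithms of Das et al. (2027) seek an approximate solution and are analyzed as $\delta\to0$.

Two things make the problem hard. Noise moves the feasible region as well as the objective, and it does so through the inverse of an unknown basis matrix. Also, which arms need many pulls depends on the unknown basis, and there are exponentially many candidates.

### 1.1. Our contributions

First, we give a complexity measure $H$, computable by a convex program, and prove that it is a lower bound for every non-degenerate program (Theorem 4.3). The lower bound is for $\delta$-correct identification of the basis under a worst-case noise law, which is the standard Gaussian law in the independent model.

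Second, we show that $H$ can be attained without knowing the instance (Theorems 4.1 and 4.2). At fixed confidence, the coefficient of $\log(1/\delta)$ is optimal up to a universal constant. The remaining term is $\tilde O(\kappa^2(H+m/b^3))$, which is $\tilde O(H)$ for constant $b$, however many resources there are. The algorithm never accepts or rejects an arm. It shrinks a convex set of mixtures around the optimum.

Third, we show that knapsacks can make exploration inherently sequential (Theorem 6.1). On some Gaussian instances, $Q$ rounds of sampling suffice, while $Q-1$ rounds need a polynomially larger horizon.

Our upper bounds and the round hierarchy also apply when only the optimal arms are wanted. Theorem 4.3 does not, because that task can be easier. We do not determine whether a fully sequential algorithm can remove $\kappa$ when the noise is independent and $b$ is small.

## 2. Problem Setup and Technical Preliminaries

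The letter $K$ denotes a universal constant that may change between occurrences. For $v\in\mathbb R^m$ and $n\in\mathbb R_{>0}^m$, let $\|v\|_{1/n}^2=\sum_i v_i^2/n_i$.

### 2.1. Problem setup

There are $m$ arms, not counting the null arm, and $d\ge1$ resources besides time. Put $M=m+d+1$. The unknown matrix $A$ has the mean rewards $\mu^\top$ as row $0$ and the mean consumption matrix $C$ as rows $1,\dots,d$. Its entries lie in $[0,1]$ unless we call it a *real* matrix. Each pull of arm $i$ returns column $i$ of $A$ plus fresh noise $\xi$, whose law may depend on $i$.

**Assumption 2.1.** For a known $p\in\{1,2\}$, we have $\mathbb E e^{u^\top\xi}\le e^{\|u\|_p^2/2}$ for all $u\in\mathbb R^{d+1}$.

We write $\|\cdot\|$ for $\|\cdot\|_p$. The case $p=1$ is the *correlated model*. By Hoeffding's lemma it contains all distributions on $[0,1]^{d+1}$, and hence the model of Li et al. (2023). The case $p=2$ contains all noise with independent $1$-sub-Gaussian coordinates, and we call it the *independent model*.

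With horizon $T$, the learner has $T$ pulls and $b_jT$ units of resource $j$, where $b_j\in(0,1]$ is known. Let $\boldsymbol b=(b_j)$ and $b=\min_jb_j$. The horizon needed to afford a vector $n$ of pull counts is

$$\operatorname{cost}(n)=\max\Big\{\mathbf 1^\top n,\ \max_j (Cn)_j/b_j\Big\}.$$

In the fixed-budget setting, exploration stops when the realized consumption exceeds a knapsack. In the fixed-confidence setting, an algorithm is *$\delta$-correct* on a class of instances if, on each of them, it stops almost surely and errs with probability at most $\delta$. We measure it by the cost of its final pull counts $n_{\rm tot}$.

### 2.2. Linear relaxation

Let $S=\{x\ge0:\mathbf 1^\top x\le1\}$. The program is

$$\max\{\mu^\top x:\ x\in S,\ Cx\le\boldsymbol b\}.\tag{1}$$

It has $M$ slack functions $\ell_q$, namely $x_i$, $1-\mathbf 1^\top x$, and $b_j-(Cx)_j$. We write $\partial\ell_q$ for their linear parts.

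**Assumption 2.2.** The matrix $A$ is *regular*: (1) has a unique solution $x^*$, and exactly $m$ slacks vanish at $x^*$.

The goal is to find the set $N=N(A)$ of vanishing slacks. It specifies the optimal arms and the set $J\subseteq N$ of binding resources, and we call it the *basis*.

For $q\in N$, the *edge* $t_q$ is defined by $\partial\ell_{q'}(t_q)=\mathbb 1\{q=q'\}$ for $q'\in N$. Its *reduced cost* is $R_q=-\mu^\top t_q>0$. Every $v\in\mathbb R^m$ satisfies

$$v=\sum_{q\in N}\partial\ell_q(v)\,t_q.\tag{2}$$

The dual prices are $w_j=R_j$ for $j\in J$ and $w_j=0$ otherwise. Put

$$y=(1,-w),\qquad Y=\|y\|,\qquad \kappa=\|y\|_1/Y.$$

By (2), $1\ge\mu^\top x^*=\sum_{q\in N}R_q\ell_q(0)\ge b\|w\|_1$. Hence $Y$ and $\kappa$ lie in $[1,1+1/b]$. Also $\kappa^2\le|J|+1$, and $\kappa=1$ when $p=1$.

For $z=(z_0,\dots,z_d)$, let $\mathrm{LP}(z)$ be (1) with each $b_j$ replaced by $b_j-z_j$. Its basic solution for $N$ is

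$$x(z)=x^*+\Gamma z,\qquad \Gamma z=\sum_{j\in J}z_jt_j.$$

For $l\notin N$, slack $l$ of $\mathrm{LP}(z)$ at $x(z)$ is affine in $z$. Write it as $\beta_l+g_l^\top z$, and let

$$\rho=\min_{l\notin N:\ g_l\ne0}\beta_l/\|g_l\|.$$

This is the distance, in the dual norm, by which the budget can move before the basis changes.

## 3. Localization Algorithm and Complexity Measure

This section presents the basic routine and the measure that governs it. The routine outputs an allocation of pulls, from which Section 4 obtains the basis.

### 3.1. Localization algorithm

For $s\ge1$, define the norm $|z|_s=\max\{u^\top z:\|u\|\le1,\ \|u\|_1\le s\}$. When $p=1$ it equals $\|z\|_\infty$. We replace (1) by the maximization over $S$ of $\varphi(Ax)$, where

$$\varphi(z)=z_0/\lambda-\big|\big(0,(z_{1:d}-\boldsymbol b)_+\big)\big|_s$$

is a concave penalized objective. The routine is given an estimate $\overline{\operatorname{cost}}$ of the cost function. Below, $\gamma$ is a standard Gaussian vector in $\mathbb R^m$.

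**Algorithm 1** LOCALIZE$(\lambda,s,r_0,P,\tau)$

Set $X_0=S$ and $\sigma_r=2s\,2^{-r}$. For $r=0,\dots,P-1$:

1. Pick any $x_r\in X_r$. Let $V_r=X_r-x_r$, with the point $x_r$ added if $r\le r_0$.
2. Over $\{n\ge\mathbf 1:\overline{\operatorname{cost}}(n)\le\tau\}$, find $n_r$ minimizing, to additive error $\sigma_r/\sqrt\tau$,
$$\omega_r(n)=\mathbb E\sup_{v\in V_r}\Big|\sum_i\gamma_iv_i/\sqrt{n_i}\Big|.$$
3. Pull each arm $i$ afresh $\lceil n_{r,i}\rceil$ times. Let $\hat A_r$ be the matrix of sample means.
4. Set $\alpha_r=\hat A_rx_r$ if $r\le r_0$, and $\alpha_r=f_{r-1}(x_r)$ otherwise. Set $f_r(x)=\alpha_r+\hat A_r(x-x_r)$.
5. Set $X_{r+1}=\{x\in X_r:\varphi(f_r(x))\ge\max_{X_r}\varphi\circ f_r-\sigma_r\}$.

Return $\sum_rn_r$.

Step 4 is important. After phase $r_0$, the routine stops measuring the consumption of its current mixture and measures only differences between mixtures. The old error stays frozen in $f_r$. It acts as a shift of the budget, and a shift smaller than $\rho$ does not change the basis.

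### 3.2. Complexity measure

Define

$$\theta(n)=\max\Big\{\frac{\|x^*\|_{1/n}}{\rho},\ \max_{q\in N}\frac{Y\|t_q\|_{1/n}}{R_q}\Big\},\qquad H=\min\{\operatorname{cost}(n):\theta(n)\le1\}.\tag{3}$$

The first term of $\theta$ compares the noise in the consumption of $x^*$ with the room $\rho$. The second compares the noise along each edge, valued at the dual prices, with the reduced cost of that edge. Let $n^*$ attain $H$, and put

$$\bar H=H+m/b^3,\qquad L=\log(M\bar H).$$

We measure errors by the norms

$$|z|_A=\max\Big\{|z|_\kappa,\ \max_{l:\,g_l\neq 0}\frac{|g_l^\top z|}{\|g_l\|}\Big\},\qquad \|D\|_A=\max\Big\{\frac{|Dx^*|_A}{\rho},\ \max_{q\in N}\frac{Y|Dt_q|_A}{R_q}\Big\}.$$

The next theorem shows that an estimate only has to be accurate on $m+1$ fixed vectors. No condition number appears.

**Theorem 3.1.** *Let $A$ be a regular real matrix, and let $\hat A=A+D$ with $\|D\|_A\le1/10$. Then $\hat A$ is regular and $N(\hat A)=N(A)$. Moreover $\kappa_{\hat A}\le2\kappa$, $\theta_{\hat A}\le2\theta$, and $\|D\|_{\hat A}\le2\|D\|_A$.*

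The proof is in Appendix A.

### 3.3. Theoretical result

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold and $\operatorname{cost}\le\overline{\operatorname{cost}}\le2\operatorname{cost}$. Suppose that*

- *$2Y\le\lambda<4Y$, $\ \kappa\le s<2\kappa$, and $\tau\ge4m/b$;*
- *$r_0$ is the first index with $\sigma_{r_0}\le8\rho$;*
- *$P>r^*:=\lceil\log_2(32MH/b^2)\rceil$.*

*Then $r_0\le r^*$, and with probability at least $1-P\,M^{K\kappa^2}\exp(-\tau/(KH\log M))$, the output $n$ of Algorithm 1 satisfies $\theta(n)^2\le KH\log M/\tau$.*

*Proof sketch.* The level sets of the penalized objective lie in $\ell_1$ balls in the edge coordinates (2). Such a ball has only $2m$ vertices, so its Gaussian width under $n^*$ is small. Step 2 does at least as well as a multiple of $n^*$, and so each phase halves the level. Eventually $X_r$ contains a short piece of every edge, and the chosen allocation must be accurate on all of them. Appendix B gives the full proof. □

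## 4. Full Algorithms and Lower Bound

### 4.1. Full algorithms

Allocations can be added, so we try all parameter values and never have to select among them.

**Algorithm 2** BASISOAK$(T)$

1. Pull each arm $\lfloor bT/(4m)\rfloor$ times to get an estimate $\hat C$. Define $\overline{\operatorname{cost}}$ by replacing $C$ with $(\hat C+b/2)_+$, entrywise.
2. Let $h=\lceil\log_2(8/b)\rceil$. For each power of two $P$ with $2\le P\le2\lceil\log_2(32MT/b^2)\rceil$, put $\tau_P=T/(16h^2P^3)$. If $\overline{\operatorname{cost}}(\mathbf 1)\le\tau_P$, run LOCALIZE$(\lambda,s,r_0,P,\tau_P)$ for all $\lambda\in\{2,4,\dots,2^h\}$, $s\in\{1,2,\dots,2^{h-1}\}$ and $r_0<P$.
3. Let $n$ be the sum of all outputs. Pull each arm $i$ afresh $\lceil n_i\rceil$ times. Return the matrix $\hat A$ of sample means and its basis.

If an estimate or the basis is undefined, the algorithm returns an arbitrary answer.

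**Algorithm 3** CERTIFYOAK$(\delta)$

For $t=1,2,\dots$, let $T_t=2^t\lceil K_0m\log(M/b)/b^3\rceil$, where $K_0$ is a large universal constant.

1. Run BASISOAK$(T_t)$ without enforcing the knapsacks, obtaining $\hat A$ and $\overline{\operatorname{cost}}$. If $\hat A$ is not regular, go to the next $t$.
2. Minimize $\overline{\operatorname{cost}}(n)$ over $n\ge\mathbf 1$ subject to $\theta_{\hat A}(n)^{-2}\ge K_0(\kappa_{\hat A}^2\log M+\log(2t^2/\delta))$. If the minimum exceeds $T_t$, go to the next $t$.
3. Pull each arm $i$ afresh $\lceil n_i\rceil$ times to get $\tilde A$. If $\|\tilde A-\hat A\|_{\hat A}\le1/20$, return $N(\hat A)$.

### 4.2. Theoretical result

**Theorem 4.1 (fixed budget).** *Under Assumptions 2.1 and 2.2, Algorithm 2 stays within the knapsacks and returns the basis, except with probability at most*

$$L\,M^{K\kappa^2}\exp\Big(-\frac{T}{K\bar HL^6}\Big).$$

*It runs in time polynomial in $M$ and $T$, and it uses $O(\log(MT/b))$ rounds of sampling.*

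**Theorem 4.2 (fixed confidence).** *Let $\delta\le1/4$. Under Assumption 2.1, Algorithm 3 errs with probability at most $\delta$ on every regular real matrix, and it stops almost surely. If the entries of $A$ lie in $[0,1]$, then*

$$\mathbb E\operatorname{cost}(n_{\rm tot})\le KH\log(1/\delta)+K\kappa^2\bar HL^7.$$

*Stage $t$ takes time polynomial in $M$ and $T_t$.*

The proofs are in Appendix C. We have not optimized the powers of $L$.

### 4.3. Lower bound

**Theorem 4.3.** *Let $A$ be regular with entries in $[0,1]$, let $\delta\le1/4$, and put $\Lambda=\log(1/(2.4\delta))$.*

*(a) There is a Gaussian noise law satisfying Assumption 2.1, equal to $\mathcal N(0,I)$ when $p=2$, with the following property. Every algorithm that is $\delta$-correct on all regular real matrices with this noise satisfies, on $A$,*

$$\operatorname{cost}(\mathbb E\,n_{\rm tot})\ge H\Lambda/6.$$

*(b) Let $p=1$, and let the entries of $A$ lie in $(1/4,3/4)$. There are arm distributions on $\{0,1\}^{d+1}$ with mean $A$ on which every algorithm that is $\delta$-correct for regular instances supported in $[0,1]^{d+1}$ satisfies*

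$$\operatorname{cost}(\mathbb E\,n_{\rm tot})\ge(H/44-24m/b)\Lambda.$$

By convexity, the same bounds hold for $\mathbb E\operatorname{cost}(n_{\rm tot})$. The proof, in Appendix D, uses rank-one changes of $A$ that break feasibility or optimality of the basis.

## 5. Special Cases

### 5.1. Constant budgets

Lemma A.2 gives $H\ge m/(4\kappa^2)$. When $b$ is bounded below by a constant, we therefore have $\kappa=O(1)$ and $\bar H=O(H)$.

**Corollary 5.1.** *Let $b$ be bounded below by a constant and let $\delta\le1/4$. On every regular instance with entries in $[0,1]$ and noise $\mathcal N(0,I)$, the expected cost of Algorithm 3 (with $p=2$) is within a factor $O(1+L^7/\log(1/\delta))$ of that of every algorithm that is $\delta$-correct on regular real matrices with this noise.*

The competing algorithm may be tailored to the instance and may use unlimited computation.

### 5.2. Pure exploration problems

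**Example 5.2 (BAI).** Take one resource that is never consumed, with $b=1$, and let arm $1$ be best. The edges are $e_i-e_1$ for $i\ne 1$, and $-e_1$. Hence $H\asymp\mu_1^{-2}+\sum_{i\ne1}(\mu_1-\mu_i)^{-2}$. This is the classical measure, with the null arm included.

**Example 5.3 (a nearly binding knapsack).** Let $d=1$ and $b=1/2$. Arm $1$ has reward $1$ and consumption $1/2-\varepsilon$, and all other arms have reward $1/2$. Then $\rho=\varepsilon$ and $H\asymp m+\varepsilon^{-2}$. The bounds of Li et al. (2021) and Tang et al. (2024) scale with $m\varepsilon^{-2}$.

**Example 5.4 (vertex gaps do not suffice).** Take two arms and $b=1/2$. Arm $1$ has reward $1$ and Bernoulli consumption with mean $1/2\mp\varepsilon$. Arm $2$ has reward $1/2$ and no consumption. The optimal arms are $\{1\}$ for the minus sign and $\{1,2\}$ for the plus sign.

For the minus sign, the vertex-gap measure of Li et al. (2023) equals $8$ for every $\varepsilon$. Their Theorem 4.1 would give an error exponent independent of $\varepsilon$ on that instance, and vanishing error on the other. But the two instances have divergence $O(\varepsilon^2)$ per pull. So vanishing error on the second forces error at least $e^{-O(\varepsilon^2T)}$ on the first for large $T$. The measure (3) is of order $\varepsilon^{-2}$ on both.

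## 6. Rounds of Adaptivity

A $Q$-round algorithm chooses the pull counts of each of its $Q$ rounds using only the observations of earlier rounds. In BAI, logarithmically many rounds are enough for near-optimal cost. With many small knapsacks and independent noise, this fails.

**Theorem 6.1.** *Let $Q\ge2$ and $k\ge KQ^3$ be integers, and put $Z=(kQ)^4$. There is a family of regular instances with entries in $[0,1]$, noise $\mathcal N(0,I)$, common budgets, and $m=2kQ+1$ arms, such that for $p=2$:*

*(a) every instance has $\bar H\le KQ^4Z$ and $\kappa^2\le2kQ$;*

*(b) a $Q$-round algorithm of cost $KQZ\log m$ finds the basis of every instance with probability at least $9/10$;*

*(c) every $(Q-1)$-round algorithm with at most $\sqrt k\,Z/(256Q^2)$ pulls finds the optimal arms of some instance with probability at most $1/4$.*

Thus $Q-1$ rounds require horizon at least $\bar H\sqrt k/(KQ^6)\ge\kappa\bar H/(KQ^7)$. With polylogarithmic $Q$, the loss is $m^{1/2-o(1)}$. With $Q=\lfloor k^{1/24}\rfloor$, a polynomial loss persists for polynomially many rounds. In particular, no algorithm with polylogarithmically many rounds satisfies the error bound of Theorem 4.1 with $\kappa$ replaced by $1$.

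In the construction, each optimal arm is recognizable only because its consumption complements that of the previous optimal arm. The correlation is invisible until the previous arm has been sampled heavily. Appendix E gives the proof.

## 7. Related Work

### 7.1. Pure exploration problems

Carlsson et al. (2024) treat known linear constraints and express the characteristic time through neighboring vertices. The edge term of (3) extends their expression. Das and Basu (2026) and Das et al. (2027) allow unknown constraints and seek an approximately optimal feasible policy. Zheng et al. (2018) study linear programs in which the objective or the right-hand side is unknown.

Designing each phase for the surviving differences comes from Fiez et al. (2019), and the use of Gaussian width for this purpose from Katz-Samuels et al. (2020). Agarwal et al. (2017) study limited adaptivity in BAI. The proof of Theorem 6.1 follows the round elimination pattern of Nisan and Wigderson (1993) and Nemirovski (1994).

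### 7.2. Bandits with knapsacks and linear programs

The closest works are Li et al. (2021), Li et al. (2023) and Tang et al. (2024). The first and third identify the binding constraints along with the arms, as we do. Li and Cheung (2024) identify the single best arm under resource constraints.

The distance of a linear program to a change of basis was studied as a condition number by Cheung and Cucker (2004). Lemma B.1 is a form of weak sharpness (Burke and Ferris, 1993). Step 4 of Algorithm 1 resembles iterative refinement (Gleixner et al., 2016).

## 8. Conclusion

For non-degenerate instances with constant per-round budgets, the measure (3) determines the worst-case-noise cost of certifying the optimal basis up to logarithms, and a polynomial-time algorithm attains it. For small budgets, it still determines the coefficient of $\log(1/\delta)$ up to a universal constant. In the independent model, the remaining overhead for algorithms with few rounds lies between $\kappa$ and $\kappa^2$, up to logarithms and the term $m/b^3$. Closing this gap, and settling the fully sequential case, remain open.

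## A. Analysis of the Complexity Measure (Theorem 3.1)

The norm $|\cdot|_s$ is monotone in the absolute values of the coordinates. It satisfies $\|z\|_\infty\le|z|_s\le s\|z\|_\infty$, and $|z|_{s'}\le(s'/s)|z|_s$ for $s'\ge s$. Also

$$|z_0|+\sum_jw_j|z_j|\le Y|z|_\kappa.\tag{4}$$

Define the *edge norm* $\|v\|_{\rm e}=\sum_{q\in N}R_q|\partial\ell_q(v)|/Y$. By (2), its unit ball is the convex hull of the $2m$ points $\pm Yt_q/R_q$. Together with (4), this gives

$$\|v\|_{1/n}\le\theta(n)\|v\|_{\rm e},\qquad |Dv|_A\le\|D\|_A\|v\|_{\rm e},\qquad\|\Gamma z\|_{\rm e}\le|z|_A.\tag{5}$$

### A.1. Proof of Theorem 3.1

Let $\eta=\|D\|_A$ and $\eta'=\eta/(1-\eta)\le1/9$. Hats denote quantities of $\hat A$ for the set $N$.

For $q\in N$ we have $\hat\ell_q(x)=\ell_q((I-\Gamma D)x)$. By (5), $\Gamma D$ has operator norm at most $\eta$ in the edge norm. So $I-\Gamma D$ is invertible, and

$$\hat x=x^*+\Gamma D\hat x,\qquad\hat t_q=t_q+\Gamma D\hat t_q.$$

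Applying (5) to these equations gives

$$|D\hat x|_A\le\eta'\rho,\qquad\|\hat t_q\|_{\rm e}\le\frac{R_q}{(1-\eta)Y},\qquad|D\hat t_q|_A\le\frac{\eta'R_q}{Y}.\tag{6}$$

Direct substitution gives

$$\hat\beta_l=\beta_l+g_l^\top D\hat x,\qquad \hat R_q=R_q-y^\top D\hat t_q,\qquad\hat g_l^\top z=g_l^\top z+\sum_{j\in J}z_j\,g_l^\top D\hat t_j.$$

By (4) and (6), $\hat\beta_l\in(1\pm\eta')\beta_l$ and $\hat R_q\in(1\pm\eta')R_q$. All these numbers are positive, so $\hat A$ is regular with basis $N$.

Each entry of $\hat y$ is within a factor $1\pm\eta'$ of the corresponding entry of $y$. Moreover $|\hat g_{lj}-g_{lj}|\le\eta'\|g_l\|w_j/Y$. Therefore

$$\|\hat g_l-g_l\|\le\eta'\|g_l\|,\qquad |(\hat g_l-g_l)^\top z|\le\eta'\|g_l\|\,|z|_\kappa.$$

It follows that each of $\hat\kappa$, $1/\hat\rho$, $\hat Y/\hat R_q$ and $|z|_{\hat A}$ is at most $(1+\eta')/(1-\eta')\le5/4$ times its counterpart for $A$.

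By (5) and (6), $\|\hat x\|_{1/n}\le(1+\eta')\theta(n)\rho$ and $\|\hat t_q\|_{1/n}\le(1+\eta')\theta(n)R_q/Y$. Hence $\theta_{\hat A}\le\frac54\cdot\frac{10}9\,\theta$. Finally, (6) gives $\|D\|_{\hat A}\le(\frac54)^2\eta'\le2\eta$. □

### A.2. Two lemmas

**Lemma A.1.** *For every regular real matrix $B$, there is a set $\mathcal U$ of at most $M^{K\kappa_B^2}$ vectors with $\|u\|=1$ such that $|z|_B\le4\max_{u\in\mathcal U}|u^\top z|$. Consequently, if $\hat A$ averages at least $n_i$ fresh pulls of each arm $i$, then*

$$\mathbb P(\|\hat A-A\|_B>\eta)\le M^{K\kappa_B^2}\exp\big(-\eta^2/(32\,\theta_B(n)^2)\big).$$

*Proof.* Include the $d+1$ or fewer vectors $g_l/\|g_l\|$ of $B$. For $p=1$, add the coordinate vectors.

For $p=2$, let $k=\lceil\kappa_B^2\rceil\le d+1$, and let $z'$ keep the $k$ largest entries of $z$ in absolute value. The other entries are at most $\|z'\|_2/\sqrt k$, so $|z|_{\kappa_B}\le2\|z'\|_2$. Add a $1/2$-net of size at most $5^k$ for the unit sphere of every $k$-dimensional coordinate subspace.

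For fixed $v$ and $u\in\mathcal U$, the variable $u^\top(\hat A-A)v$ is sub-Gaussian with variance proxy $\|v\|_{1/n}^2$. Take a union bound over $\mathcal U$ and the $m+1$ vectors in the definition of $\|\cdot\|_B$. □

**Lemma A.2.** *If $A$ is regular with entries in $[0,1]$, then*

$$\|Yt_q/R_q\|_1\le\sqrt H,\qquad H\ge\max\Big\{1,\frac m{4\kappa^2}\Big\},\qquad\rho\ge\frac b{\sqrt H},\qquad\beta_l\ge\frac b{2\sqrt{MH}}.$$

*Proof.* By Cauchy–Schwarz, $\|v\|_1\le\sqrt H\|v\|_{1/n^*}$. This gives the first bound. Since $R_q\le\|t_q\|_1$, it also gives $H\ge1$.

Let $R_{\rm time}\in[0,1]$ be the reduced cost of the time constraint, taken as zero if that constraint is slack. A suboptimal arm has $R_i=R_{\rm time}+(C^\top w)_i-\mu_i$. Hence for every arm, $Y\|e_i\|_{\rm e}\le2(R_{\rm time}+(C^\top w)_i)\le2\|y\|_1$. By (5), $n_i^*\ge1/(4\kappa^2)$, and the second bound follows.

The set $N$ cannot consist of the $m$ arm constraints alone, since then $R_i=-\mu_i\le0$. So time or some resource binds, and $\|x^*\|_1\ge b$. This gives $\rho\ge\|x^*\|_{1/n^*}\ge b/\sqrt H$.

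If $l\notin N$ is a resource, then $\|g_l\|\ge1$. If $l$ is an optimal arm $i$, take $x=e_i$. If $l$ is the time constraint, take $x=0$. In these two cases (2) shows that $x=x(z)$ for $z=(0,\boldsymbol b-Cx)$, so $1=\beta_l+g_l^\top z$ with $\|z\|_\infty\le1$. Thus in all cases $\beta_l\ge1/2$ or $\|g_l\|\ge1/(2\sqrt M)$. Now use $\beta_l\ge\rho\|g_l\|$. □

## B. Analysis of Algorithm 1 (Theorem 3.2)

We use the tail form of Talagrand's comparison inequality (Vershynin, 2018, Sections 8.5–8.6). If $\xi_1,\dots,\xi_m$ are independent, centered and $1$-sub-Gaussian, and $\Psi$ is a seminorm, then

$$\mathbb P(\Psi(\xi)>t)\le2\exp\big(-t^2/(K(\mathbb E\Psi(\gamma))^2)\big).\tag{7}$$

Since $s<2\kappa$, we have $|\varphi(z)-\varphi(z')|\le2|z-z'|_s\le4|z-z'|_A$.

Call an offset $o\in\mathbb R^{d+1}$ *admissible* if $|o|_A\le\rho/2$. Then $x(o)$ is feasible for $\mathrm{LP}(o)$, and each slack $l\notin N$ is at least $\beta_l/2$ there. Define

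$$G_o(x)=\varphi(Ax(o)+o)-\varphi(Ax+o),\qquad x\in S.$$

### B.1. Sharpness

**Lemma B.1.** *For admissible $o$ and $x\in S$, we have $\|x-x(o)\|_{\rm e}\le4G_o(x)$. In particular, $x(o)$ maximizes $\varphi(Ax+o)$ over $S$.*

*Proof.* For $q\in N$, the slack of $\mathrm{LP}(o)$ at $x$ is $c_q=\partial\ell_q(x-x(o))$. It can be negative only for $q\in J$. Let $\pi$ be the penalty term of $\varphi(Ax+o)$. By (4), $\sum_{j\in J}w_j(-c_j)_+\le Y\pi$. Therefore

$$Y\|x-x(o)\|_{\rm e}=\sum_{q\in N}R_qc_q+2\sum_{j\in J}w_j(-c_j)_+\le\mu^\top(x(o)-x)+\lambda\pi=\lambda G_o(x).$$

Finally, $\lambda<4Y$. □

### B.2. Proof of Theorem 3.2

Since $\sigma_0<4\kappa\le8/b$, we have $\sigma_{r^*}\le b/(4MH)$. Lemma A.2 then gives $\sigma_{r^*}\le\rho$, so $r_0\le r^*$.

Put $E_r=\hat A_r-A$ and $\varepsilon=\sqrt{H\log M/\tau}$. Let $o_r=0$ for $r\le r_0$, and $o_r=\alpha_r-Ax_r$ for $r>r_0$. We prove by induction that $o_r$ is admissible and

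$$\{x\in S:G_{o_r}(x)\le\sigma_r\}\subseteq X_r\subseteq\{x\in S:G_{o_r}(x)\le3\sigma_r\}.\tag{8}$$

For $r=0$ this holds because $G_0\le1/\lambda+s\le\sigma_0$ on $S$.

**The width is small.** Assume (8). By Lemma B.1, $X_r-x_r$ lies in the edge-norm ball of radius $24\sigma_r$.

If $1\le r\le r_0$, then $\|x^*\|_{1/n^*}\le\rho<\sigma_r/4$. If $r=0$, then $\|x^*\|_{1/n^*}\le\|x^*\|_{\rm e}\le4G_0(0)\le4\sigma_0$. So for every $r\le r_0$ we have $\|x_r\|_{1/n^*}\le4\sigma_r+12\sigma_r$.

The allocation $n^\circ=\mathbf 1+\tau n^*/(4H)$ is allowed in Step 2, since $\overline{\operatorname{cost}}(n^\circ)\le2(m/b+\tau/4)\le\tau$. The edge-norm ball has $2m$ vertices, so the bound for a maximum of Gaussians gives $\omega_r(n^\circ)\le K\sigma_r\varepsilon$. As $H\ge1$, the optimization error is of the same order, and

$$\omega_r(n_r)\le K\sigma_r\varepsilon.\tag{9}$$

**The noise is small.** Condition on the past, and apply (7) to $\sup_{v\in V_r}|u^\top E_rv|$ for each $u$ in the set $\mathcal U$ of Lemma A.1. Except with probability $M^{K\kappa^2}e^{-1/(K\varepsilon^2)}$,

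$$\sup_{v\in V_r}|E_rv|_A\le\sigma_r/100.\tag{10}$$

**The level halves.** Assume (10) for all phases up to $r$. Then $|f_r(x)-Ax-o_r|_A\le\sigma_r/50$ on $X_r$.

For $r<r_0$ we have $o_{r+1}=o_r$. For $r\ge r_0$,

$$o_{r+1}=(\alpha_r-Ax_r)+E_r(x_{r+1}-x_r).$$

In both cases $|o_{r+1}-o_r|_A\le\sigma_r/50$. Summing from $r_0$ gives $|o_{r+1}|_A\le\sigma_{r_0}/25\le\rho/2$, so $o_{r+1}$ is admissible.

By the Lipschitz bound on $\varphi$, the functions $G_{o_{r+1}}$ and $G_{o_r}$ differ by at most $0.16\sigma_r$ on $S$. Since $X_r$ contains $x(o_r)$, the empirical gap $\max_{X_r}\varphi\circ f_r-\varphi(f_r(x))$ differs from $G_{o_r}(x)$ by at most $0.16\sigma_r$ on $X_r$.

Hence a point with $G_{o_{r+1}}\le\sigma_r/2$ lies in $X_r$ and survives Step 5. Every survivor has $G_{o_{r+1}}\le1.32\sigma_r\le3\sigma_{r+1}$. This proves (8) for $r+1$.

**The output is accurate.** By (9), every $v\in V_r$ has $\|v\|_{1/n_r}\le\sqrt{\pi/2}\,\omega_r(n_r)\le K\sigma_r\varepsilon$. The output $n$ dominates each $n_r$.

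At $r=r_0$, both $x_r$ and $x^*-x_r$ lie in $V_r$. So $\|x^*\|_{1/n}\le K\sigma_{r_0}\varepsilon\le K\rho\varepsilon$.

At $r=r^*$, consider $x'=x(o_r)+\sigma_rYt_q/R_q$. By Lemma A.2, this step changes each slack $l\notin N$ by at most $\sigma_r\sqrt H\le\beta_l/2$. So $x'$ is feasible for $\mathrm{LP}(o_r)$, and $G_{o_r}(x')=\sigma_rY/\lambda\le\sigma_r$. By (8), both $x'$ and $x(o_r)$ lie in $X_r$. Their difference gives $Y\|t_q\|_{1/n}/R_q\le K\varepsilon$.

Thus $\theta(n)\le K\varepsilon$. A union bound over the phases completes the proof. □

## C. Analysis of Algorithms 2 and 3

### C.1. Proof of Theorem 4.1

We may assume $T\ge K\bar HL^6$ for a large $K$, since otherwise the bound is trivial.

**Knapsacks.** The *pilot event* $\max_{j,i}|\hat C_{ji}-C_{ji}|\le b/2$ fails with probability at most $2md\,e^{-b^3T/(64m)}$. On this event, $C\le(\hat C+b/2)_+\le C+b$ entrywise, so $\operatorname{cost}\le\overline{\operatorname{cost}}\le2\operatorname{cost}$.

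Step 1 costs at most $T/4$. Rounding at most doubles an allocation $n\ge\mathbf 1$. So Steps 2 and 3 each have estimated cost at most $\sum_P2h^2P^2\tau_P\le T/8$.

The algorithm therefore makes at most $T/2$ pulls. On the pilot event, their mean consumption of resource $j$ is at most $b_jT/2$. By the maximal inequality for sub-Gaussian martingales, the accumulated noise on some resource exceeds $bT/2$ with probability at most $de^{-b^2T/4}$.

**Correctness.** Let $P$ be the smallest power of two exceeding $r^*$. It is tried, because $H\le T$. We have $P,h\le KL$, so $\tau_P\ge T/(KL^5)\ge4m/b$.

One run at this depth meets the hypotheses of Theorem 3.2. Hence $\theta(n)^2\le KHL^6/T$ in Step 3, except with probability $L\,M^{K\kappa^2}e^{-T/(KHL^6)}$. By Lemma A.1, except with a further probability of the same form,

$$\|\hat A-A\|_A\le1/80.\tag{11}$$

Theorem 3.1 now gives $N(\hat A)=N(A)$. Adding the failure probabilities proves the bound.

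**Rounds and time.** The runs in Step 2 can be executed in parallel, which gives the number of rounds.

The sets $X_r$ are convex, and linear optimization over them is an explicit convex program. In the variables $1/\sqrt{n_i}$, Step 2 of Algorithm 1 has a convex feasible set and a convex objective. An unbiased bounded-variance subgradient comes from one Gaussian draw and two linear optimizations over $X_r$.

All diameters, Lipschitz constants and inverse accuracies are polynomial in $M$ and $T$. So projected stochastic subgradient descent reaches the required accuracy in polynomial time, with failure probability $e^{-T}$. The constants in Appendix B leave room for errors of $\sigma_r/1000$ in the other convex programs. □

### C.2. Proof of Theorem 4.2

**Correctness.** Condition on $\hat A$ and apply Lemma A.1 with $B=\hat A$. For large $K_0$,

$$\|\tilde A-A\|_{\hat A}\le1/40\tag{12}$$

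holds except with probability $\delta/(2t^2)$. If (12) holds and the test passes, then $\|A-\hat A\|_{\hat A}\le3/40$. Theorem 3.1, with $\hat A$ as the reference matrix, gives $N(A)=N(\hat A)$. Summing over $t$ bounds the error by $\delta$.

**Stopping.** Let $A$ be any regular real matrix. Every run of Algorithm 1 that is executed returns an allocation of at least $\mathbf 1$. For large $T$, Step 2 of Algorithm 2 executes such runs, but this alone does not force the pull counts to grow. So we add $\lfloor bT/(8m)\rfloor$ pulls of every arm to Step 3 of Algorithm 2 when it is called from Algorithm 3. This can only decrease $\theta$, and it adds at most $T/8$ to the cost. Then $\hat A\to A$ in probability as $t\to\infty$, and the minimum in Step 2 of Algorithm 3 is $O(\log t)$ with probability tending to one. So the algorithm stops almost surely.

**Cost.** Now let the entries lie in $[0,1]$. Stage $t$ makes at most $3T_t$ pulls. Its cost is at most $3T_t$ on the pilot event and at most $3T_t/b$ otherwise. The choice of $T_t$ makes the pilot event fail with probability at most $b$. So the stage has expected cost at most $6T_t$.

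Let $T^\circ=K(H\log(1/\delta)+\kappa^2\bar HL^7)$ with $K$ large, and suppose $T_t\ge T^\circ$. By Appendix C.1, the pilot event and (11) hold with probability at least $7/8$. Theorem 3.1 then gives

$$\|A-\hat A\|_{\hat A}\le1/40,\qquad\theta_{\hat A}\le2\theta,\qquad\kappa_{\hat A}\le2\kappa.$$

Taking $\mathbf 1$ plus a multiple of $n^*$, the minimum in Step 2 is at most

$$K\big(m/b+H(\kappa^2\log M+\log(2t^2/\delta))\big)\le T_t,$$

where we used $t\le\log_2T_t$. If (12) also holds, the test passes. So each such stage stops with probability at least $3/4$. The stages are independent and $T_t$ doubles, so the expected total cost is $O(T^\circ)$. □

## D. Analysis of the Lower Bound (Theorem 4.3)

We use Lemma 1 of Kaufmann et al. (2016). If an algorithm is $\delta$-correct on two instances $\nu,\nu'$ with different answers and mutually absolutely continuous arms, then

$$\sum_i\mathbb E_\nu[n_{{\rm tot},i}]\,\mathrm{KL}(\nu_i,\nu_i')\ge\Lambda.\tag{13}$$

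Let $l$ attain $\rho$. Choose $u,u'$ with $y^\top u=Y$ and $g_l^\top u'=\|g_l\|$. Take them to be Euclidean unit vectors for $p=2$ and vectors in $\{\pm1\}^{d+1}$ for $p=1$.

**Part (a).** For $p=1$, use the covariance $(uu^\top+u'u'^\top+I)/3$. It satisfies Assumption 2.1. In both models, shifting a mean by $hu$ or $hu'$ has divergence at most $3h^2/2$.

Fix a positive vector $n\ge\mathbb E\,n_{\rm tot}$. For $z\in\{hu,hu'\}$ and $v\ne0$, define

$$A'=A+zf^\top,\qquad f_i=\frac{v_i}{n_i\|v\|_{1/n}^2}.$$

Then $A'v=Av+z$ and $\sum_in_if_i^2=\|v\|_{1/n}^{-2}$. Call $(z,v)$ *confusing* if $A'$ is a limit of regular matrices whose basis is not $N$. In that case, (13) and continuity give

$$\|v\|_{1/n}\le\varepsilon|h|,\qquad\varepsilon=\sqrt{3/(2\Lambda)}.\tag{14}$$

Inequality (14) is trivial for $v=0$. Regular matrices are dense, and we exhibit two kinds of confusing pairs.

*Breaking feasibility.* Suppose $x(z)$ is infeasible for $\mathrm{LP}(z)$, and take $v=x(z)$. Under $A'$, the point $v$ solves the $m$ equations indexed by $N$ and violates another constraint.

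An arbitrarily small change of $A'$ that fixes $A'v$ makes these equations nonsingular. Indeed, each row $j\in J$, restricted to the optimal arms, can move freely in the hyperplane $\{c:c^\top v=b_j\}$, which misses the origin. All nearby matrices then have an infeasible basic solution for $N$. So $(z,v)$ is confusing.

Apply this with $z=-hu'$ and $h\downarrow\rho$. Apply it also with $z=hu$ and with $z=hu'$ as $h\to\infty$; here $x(z)$ eventually leaves $S$ unless $\Gamma z=0$. We obtain

$$\|x^*-\rho\Gamma u'\|_{1/n}\le\varepsilon\rho,\qquad\|\Gamma u\|_{1/n}\le\varepsilon,\qquad\|\Gamma u'\|_{1/n}\le\varepsilon.\tag{15}$$

*Breaking optimality.* Take $z=hu$ with $h>R_q/Y$, and $v=t_q+\eta\sum_{q'\in N}t_{q'}+\Gamma z$ with $\eta>0$ small. Under $A'$, the direction $v$ strictly increases every slack in $N$. It changes the reward by $hY-R_q-\eta\sum_{q'}R_{q'}>0$.

These strict inequalities persist near $A'$ and prevent $N$ from being the basis. So $(z,v)$ is confusing. Letting $\eta\downarrow0$ and $h\downarrow R_q/Y$ gives

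$$\|t_q+(R_q/Y)\Gamma u\|_{1/n}\le\varepsilon R_q/Y.\tag{16}$$

By (15), (16) and the triangle inequality, $\theta(n)\le2\varepsilon$. Hence $H\le4\varepsilon^2\operatorname{cost}(n)=6\operatorname{cost}(n)/\Lambda$. Let $n\downarrow\mathbb E\,n_{\rm tot}$.

**Part (b).** Arm $i$ outputs each of $(\mathbf 1\pm u)/2$ and $(\mathbf 1\pm u')/2$ with probability $1/8$. Otherwise it outputs independent Bernoulli coordinates with mean vector $2Ae_i-\frac12\mathbf 1$. The overall mean is $Ae_i$.

Moving mass $h$ within one of the two pairs shifts the mean by $hu$ or $hu'$. For $|h|\le1/16$, the divergence is at most $-\frac18\log(1-64h^2)\le11h^2$. Arbitrarily small further shifts can be made in the Bernoulli component.

Take $n=\mathbb E\,n_{\rm tot}+24\Lambda\mathbf 1$ and $\varepsilon=\sqrt{11/\Lambda}$. Suppose a confusing pair had $\|v\|_{1/n}>\varepsilon|h|$. Then $|hf_i|<1/(\varepsilon\sqrt{n_i})<1/16$, so $A'$ can be realized with total divergence less than $\Lambda$. This contradicts (13).

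So the inequality in (14) holds with the new $\varepsilon$. As before, $H\le44\operatorname{cost}(n)/\Lambda$. Finally, $\operatorname{cost}(\mathbf 1)\le m/b$. □

## E. Analysis of the Round Hierarchy (Theorem 6.1)

### E.1. Construction

Put $a=Z^{-1/2}$ and $u=1/(4Q)$. For $0\le r<Q$ let $\pi_r=(1-2u)^r\in[1/2,1]$, and let $\pi_Q=0$.

There are groups of arms $G_0=\{i_0\}$ and $G_1,\dots,G_Q$, the latter of size $k$. All these arms have reward $1$. Each group has its own resource, with budget $u$, which its arms consume at rate $1$.

For $0\le r<Q$ and $j\in[k]$, there are three further objects:

- a *main* resource $(r,j)$ with budget $u/k+ua(1-u/2)$;
- a *cap* resource with budget $u/k$;
- a *filler* arm with reward $\pi_r$, which consumes one unit of each of these two resources.

Each arm $i\in G_r$ carries bit vectors $\zeta_i,\eta_i\in\{0,1\}^k$. It consumes $a\zeta_{ij}$ of main resource $(r,j)$ if $r<Q$. It consumes $a(1-u)\eta_{ij}$ of main resource $(r-1,j)$ if $r\ge1$. All other mean consumptions are zero.

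Draw $i_r\in G_r$ uniformly and independently. Draw all bits uniformly and independently, except that we impose the *links*

$$\eta_{i_r}=\mathbf 1-\zeta_{i_{r-1}},\qquad r=1,\dots,Q.$$

The other arms of $G_r$ are called *decoys*. For a decoy $i\in G_r$, the numbers $\langle\eta_i,\zeta_{i_{r-1}}\rangle$ and $\langle\mathbf 1-\zeta_i,\zeta_{i_r}\rangle$ are binomial with mean $k/4$. Since $k\ge KQ^3$, Hoeffding's inequality shows that all of them lie within $uk/32$ of $k/4$ with probability at least $9/10$. The family consists of the instances for which this happens.

### E.2. Proof of (a)

Give weight $u$ to each $i_r$, weight zero to the decoys, and the largest feasible weight to each filler. If $\zeta_{i_r,j}=1$, the main resource $(r,j)$ binds and its cap has slack $u^2a/2$. Otherwise the cap binds and the main resource has slack $u^2a/2$. Time has slack at least $3/8$. Exactly $m$ constraints are tight.

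The binding resource of each pair has price $\pi_r$. The resource of group $r$ has price $1-\pi_ra\|\zeta_{i_r}\|_1\in[1/2,1]$. A decoy $i\in G_r$ has reduced cost

$$a\big[\pi_{r-1}(1-u)\langle\eta_i,\zeta_{i_{r-1}}\rangle-\pi_r\langle\mathbf 1-\zeta_i,\zeta_{i_r}\rangle\big]\ge auk/16,$$

because $\pi_{r-1}(1-u)-\pi_r\ge u/2$. So the instance is regular with this solution. Both $Y^2$ and $\kappa^2$ are at most $|J|+1\le2kQ$.

Each edge has at most two entries equal to $\pm1$ and at most $2k$ other entries, each of size at most $a$. Thus $\|t_q\|_2^2\le3$, and $KQ^3Z/k$ pulls of every arm satisfy the edge conditions in (3). Since $\operatorname{cost}(\mathbf 1)\le8kQ$, these pulls cost at most $KQ^4Z$.

A budget shift of Euclidean norm $h$ moves the time slack by at most $4kQh$. It moves every other basic variable by at most $4h$. Hence $\rho\ge u^2a/8$. Adding the allocation $x^*/\rho^2$ satisfies the remaining condition in (3), at cost at most $\rho^{-2}\le KQ^4Z$. Finally, $m/b^3\le KZ$. □

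### E.3. Proof of (b)

At the start of round $r$, the algorithm has a candidate for $i_{r-1}$. It pulls that arm $KZ\log m$ times, and it pulls each arm of $G_r$ $\lceil KZ\log m/k\rceil$ times. If the candidate is right, the first pulls reveal $\zeta_{i_{r-1}}$ with probability at least $1-m^{-3}$.

For each $i\in G_r$, the algorithm sums its estimated consumption over the main resources $(r-1,j)$ with $\zeta_{i_{r-1},j}=1$. The mean of this sum is $0$ for $i_r$ and at least $ak/6$ for a decoy. Its standard deviation is at most $ak/\sqrt{K\log m}$. So the minimizer is $i_r$ with probability at least $1-m^{-3}$.

After $Q$ rounds, the algorithm knows $i_0,\dots,i_Q$ and $\zeta_{i_0},\dots,\zeta_{i_{Q-1}}$. These determine the basis. Each group receives $O(Z\log m)$ pulls, so the cost is $O(QZ\log m)$. □

### E.4. Proof of (c)

Let $T=\sqrt kZ/(256Q^2)$ and $\bar n=\lfloor Z/(4Q\sqrt k)\rfloor$. Let $\mathbb P_s$ be the unconditioned law in which only links $1,\dots,s$ are imposed. Under $\mathbb P_s$, the indices $i_{s+1},\dots,i_Q$ are independent of all observations.

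Let $\Delta_s$ be the total variation distance between $\mathbb P_s$ and $\mathbb P_{s+1}$ on the indices, the algorithm's randomness, and the observations of the first $s$ rounds. Clearly $\Delta_0=0$. We claim that

$$\Delta_s\le\Delta_{s-1}+\frac3{16Q}\qquad(1\le s<Q).\tag{17}$$

Generate all samples in advance. Keep only the first $\bar n$ samples of $i_s$ and $i_{s+1}$, and all samples of the other arms. Given the indices, the two laws of these data differ only in $k$ independent pairs of coordinates, those of $i_s$ and $i_{s+1}$ on the main resources $(s,j)$.

After centering and scaling, the sample means of one pair are $U=g\epsilon+\xi$ and $U'=g'\epsilon'+\xi'$. Here $\xi,\xi'$ are standard Gaussian, $\epsilon,\epsilon'$ are uniform signs, and $g'^2\le g^2=a^2\bar n/4\le1/(16Q\sqrt k)$. The signs are independent under $\mathbb P_s$ and opposite under $\mathbb P_{s+1}$.

The likelihood ratio of one pair is $1-\tanh(gU)\tanh(g'U')$. Its $\chi^2$ divergence is therefore at most $(g^2(1+g^2))^2\le4g^4$. So the retained data are within total variation distance

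$$\tfrac12\sqrt{(1+4g^4)^k-1}\le2\sqrt k\,g^2\le\frac1{8Q}.$$

These data determine the first $s$ rounds unless $i_s$ or $i_{s+1}$ is pulled more than $\bar n$ times in them. Under $\mathbb P_s$, Markov's inequality bounds the probability of the second event by $T/(k\bar n)$.

The first event is determined by the indices, the algorithm's randomness, and the first $s-1$ rounds. Under $\mathbb P_{s-1}$ its probability is at most $T/(k\bar n)$. So under $\mathbb P_s$ it is at most $T/(k\bar n)+\Delta_{s-1}$. Since $2T/(k\bar n)\le1/(16Q)$, this proves (17).

Hence $\Delta_{Q-1}\le3/16$. A correct output contains $i_Q$ and no other arm of $G_Q$. Under $\mathbb P_{Q-1}$ this has probability at most $1/k$, so under $\mathbb P_Q$ it has probability at most $1/k+3/16$. The family has $\mathbb P_Q$-probability at least $9/10$. Therefore the success probability on some member is at most $\frac{10}9(\frac1k+\frac3{16})\le\frac14$. □
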